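# Understanding When Batch Normalization Prevents Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) is believed to regularize training through the randomness of its batch statistics. We determine how much overfitting this randomness prevents. We study networks with BN in the first hidden layer, of arbitrary width and with weights up to exponentially large in the batch size $M$, on $P$ samples of intrinsic dimension $k$. First, these networks behave like a model with $M^{k/2}$ parameters. Second, this count is sharp for memorizing random labels, and a second BN layer removes the restriction at polynomial cost. Third, with a suitable batch size, every near-minimizer of the unpenalized training loss attains the minimax rate $P^{-2s/(2s+k)}$ for $s$-Hölder regression, $0<s<1$. For two-layer networks on full-dimensional data, this holds under ordinary inference with frozen statistics. The reason is an inequality, uniform in width and weights, by which the training mode of BN controls its inference mode.

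## 1 Introduction

BN is a standard component of neural networks. Ioffe & Szegedy (2015) observed that it can replace dropout. They suggested a reason: each example is processed together with randomly chosen others, so the network cannot attach a fixed output to it. Luo et al. (2019) expanded the loss to first order in $1/M$, obtaining population normalization (PN) plus a penalty on the scale parameter, called gamma decay. They left generalization in multilayer networks open. An expansion at a fixed network cannot settle that question, because a large network may adapt to the noise that is meant to restrain it.

This work analyzes the exact mini-batch loss, uniformly over networks. A BN unit computes

$$
g(\gamma\hat h_w+\beta),\qquad \hat h_w(z,\Sigma)=\frac{w^{\mathsf T}z}{\sqrt{w^{\mathsf T}\Sigma w}}, \tag{1}
$$

where $g$ is the activation, $w\ne0$, and $0/0=0$. In training, $(z,\Sigma)=(x-\mu_{\mathcal B},\Sigma_{\mathcal B})$, with the mean and covariance of the batch. At inference these are replaced by the mean $\mu_{\mathcal P}$ and covariance $\Sigma_{\mathcal P}$ of the training set.

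Batch noise differs from injected noise in three ways. It is generated by the training set and takes finitely many values. The network observes part of it through $\Sigma_{\mathcal B}$. Finally, the deployed network is evaluated at a covariance that training may never visit. All three differences matter below.

### 1.1 Overview of Results

- First, Sec. 2 treats BN as a noisy channel. After one BN layer, a network of any width correlates with label noise no better than a linear model with $O(M^{k/2})$ parameters.

- Second, Sec. 3 shows that the memorization capacity is of order exactly $M^{k/2}$. Beyond it, fitting random labels requires exponentially large weights. With two BN layers, polynomial size suffices. Thus batch noise is a capacity control for one BN layer, and is not one for several.

- Third, Sec. 4 bounds the generalization error of every near-minimizer by $O(M^{-s}+M^{k/2}/P)$, with no weight decay or early stopping. To reach ordinary inference, we show that all two-layer BN networks solve a common system of wave-type equations, and we prove an observability inequality for that system.

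### 1.2 Related Work

**Neural Network Analysis.** Optimal nonparametric rates for over-parameterized networks are known under a tuned penalty or norm constraint (Hu et al., 2021; Yang & Zhou, 2023). Our only constraint is an exponentially large cap. Without batch noise, that cap permits interpolation of arbitrary labels.

**Normalization.** The closest work is Luo et al. (2019). It builds on the Gaussian approximation of batch statistics of Teye et al. (2018), who also proposed sampling training batches at test time. Balestriero & Baraniuk (2022) relate batch noise to margins, and De & Smith (2020) find experimentally that an intermediate batch size generalizes best. Lyu et al. (2022) and Cao et al. (2023) study implicit biases of normalization that are present without batch noise. Empirically, deep BN networks can memorize (Zhang et al., 2017; Doan et al., 2026) and can exploit information shared within a batch (Wu & Johnson, 2021). To our knowledge, no earlier result derives a capacity bound or consistency from batch noise alone.

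**Regularization.** Independent input noise is classically related to kernel smoothing and Tikhonov penalties (Holmström & Koistinen, 1992; Webb, 1994; Bishop, 1995). Ding et al. (2023) obtain optimal rates by combining it with early stopping or weight decay. Our proof uses maximal leakage (Issa et al., 2020), which Esposito et al. (2021) connected to generalization. Controlling an empirical characteristic function up to exponentially large frequencies is an idea from bootstrap theory (Babu & Singh, 1984). Proving observability through an adjoint equation is standard in control theory (Lions, 1988).

## 2 A Channel Interpretation of BN

Notation is collected in Appendix A, and all proofs are in Appendix B.

**Data.** The inputs $x_1,\dots,x_P$ are drawn independently from a law $\nu$ on the unit ball of $\mathbb R^d$. Put $q(x)=(x,xx^{\mathsf T})\in\mathbb R^D$, where $D=d+n$ and $n=d(d+1)/2$. We make two assumptions.

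- **(A1)** For some $0<k\le d$, we have $cr^k\le\nu(B(x,r))\le Cr^k$ for all $x\in\operatorname{supp}\nu$ and $0<r\le1$.
- **(A2)** Cramér's condition holds: $\limsup_{|t|\to\infty}|\mathbb E e^{it\cdot q(x)}|<1$.

Both hold with $k=d$ for a density bounded above and below on a cube. They also hold for such a density on a compact smooth $k$-manifold, provided some coordinate patch lies in no quadric. For (A2), see Bhattacharya & Ghosh (1978, Lemma 2.2).

Constants $c,C$ may change from line to line. They depend only on $\nu$ and, in Sec. 4.2, on the smoothness and the noise level. Throughout,

$$
M_0\le M\le c_*P,\qquad \Lambda=e^{c_*M},\qquad \delta=M^{-1/2},
$$

where $c_*$ is a sufficiently small constant and $M_0$ a sufficiently large one.

**Batches.** A batch is a uniformly random $M$-subset of the training set, and $J$ is a uniformly random member of it. Write

$$
V=(x_J-\mu_{\mathcal B},\Sigma_{\mathcal B}),\qquad \|F\|_{\mathcal B}^2=\mathbb E_{\mathcal B}F(V)^2 .
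$$

**Networks.** Let $\mathcal G$ consist of all functions

$$
F=\Phi(\hat h_{w_1},\dots,\hat h_{w_N}),
$$

where $N$ and the $w_i$ are arbitrary, $|\Phi(0)|\le\Lambda$, and $\Phi$ is $\Lambda$-Lipschitz for the maximum norm. Thus the BN layer may be followed by a network of any depth that processes examples separately.

Let $\mathcal F\subset\mathcal G$ consist of the two-layer members, $F=\sum_i g_i(\hat h_{w_i})$ with continuous $g_i$. It contains every ReLU network $\sum_i a_i g(\gamma_i\hat h_{w_i}+\beta_i)$ whose *norm* $\sum_i|a_i|(|\gamma_i|+|\beta_i|)$ is at most $\Lambda$.

### 2.1 An Effective Number of Parameters

**Theorem 1 (Regularization by batch statistics).** *With probability at least $1-Ce^{-cP}$ over the inputs, the following holds. Let $\varepsilon_1,\dots,\varepsilon_P$ be independent and centered given the inputs, with variances at most $S$. There is a random variable $\Xi$ such that, simultaneously for all $G\in\mathcal G-\mathcal G$,*

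$$
|\mathbb E_{\mathcal B}[\varepsilon_JG(V)]|\le \Xi\,\|G\|_{\mathcal B}+Ce^{-cM}\|\varepsilon\|,
\qquad \mathbb E_\varepsilon\Xi^2\le CS\frac{M^{k/2}}{P}, \tag{2}
$$

*where $\|\varepsilon\|^2=P^{-1}\sum_j\varepsilon_j^2$.*

We make two observations.

- A linear model with $N$ parameters satisfies (2) with $\mathbb E\Xi^2\le SN/P$. The role of the effective load $P/N$ is therefore played by $P/M^{k/2}$, whatever the width.

- Per-unit gamma decay cannot account for (2). For a two-layer ReLU network with squared loss, the penalty of Luo et al. (2019) on unit $i$ is proportional to $a_i^2\gamma_i^2$. Splitting every unit into $m$ copies with output weights $a_i/m$ divides the total penalty by $m$. The true loss is unchanged, since the copies share their noise.

## 3 Memorization with Regularization

For labels $y\in\{\pm1\}^P$, define the training accuracy with unit margin by

$$
\operatorname{acc}(F,y)=\Pr\nolimits_{\mathcal B}\big(y_JF(V)\ge1\big).
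$$

**Theorem 2 (Capacity of one BN layer).**

*(a) If the labels are independent uniform signs, then*

$$
\mathbb E\sup_{F\in\mathcal G}\operatorname{acc}(F,y)\le\frac12+C\sqrt{\frac{M^{k/2}}P}+Ce^{-cM}.
$$

*(b) If $P\le cM^{k/2}$, then $\mathbb E\min_y\sup_F\operatorname{acc}(F,y)\ge0.99$, where $F$ ranges over two-layer ReLU networks of width and norm at most $M^C$.*

The range in (b) is nonempty for large $M$ whenever $k>2$. The situation changes when a later layer also sees the batch.

**Theorem 3 (Two BN layers memorize).** *With probability at least $1-C/P$ over the inputs, the following holds for every labeling and every number of hidden layers at least two. There is a ReLU network with BN in each hidden layer, whose widths and parameters are bounded by $P^C$, and whose training accuracy with unit margin is at least $1-Ce^{-cM}$.*

For example, let $P\asymp M^{k+1}$. With one BN layer, the accuracy on random labels is at most $1/2+o(1)$ for all Lipschitz constants up to $e^{c_*M}$. With two, a network of size polynomial in $M$ fits them. The second layer tests which guess of the batch mean and variance maps the normalized batch back into the training set.

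It is essential that the layers share a batch. If the later layers take their statistics from an independent batch, and the resulting maps $\Phi$ obey the cap $\Lambda$, then Theorem 2(a) applies to each realization of those statistics.

## 4 Generalization Analysis

### 4.1 From Training to Inference

Inference evaluates $F$ on the slice $\Sigma=\Sigma_{\mathcal P}$, which has measure zero. A general member of $\mathcal G$ can have a narrow spike on this slice that training hardly detects. A two-layer network cannot.

**Theorem 4 (Observability).** *For every $K\ge1$ there are $R,C,\delta_0>0$, depending only on $d$ and $K$, with the following property. Let $|z_0|\le K$, $K^{-1}I\preceq\Sigma_0\preceq KI$ and $0<\delta\le\delta_0$. Every finite sum $G=\sum_i g_i(\hat h_{w_i})$ with continuous $g_i$ satisfies*

$$
\int_{|z-z_0|\le2\delta}G(z,\Sigma_0)^2\,dz\le C\delta^{-n}\int_{|v-(z_0,\Sigma_0)|\le R\delta}G(v)^2\,dv. \tag{3}
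$$

No bound on the width, the weights or the activations is needed.

### 4.2 Generalization Errors

**Teacher-Student Model.** The pairs $(x_j,y_j)$ are i.i.d., with

$$
y=f^*(x)+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[\varepsilon^2\mid x]\le S .
$$

The teacher satisfies $|f^*|\le1$ and $|f^*(x)-f^*(x')|\le|x-x'|^s$, where $0<s<1$.

**Loss Function.** The student is trained on the unpenalized mini-batch loss

$$
L(F)=\mathbb E_{\mathcal B}\big(y_J-F(V)\big)^2 .
$$

Lemma 4 constructs a fixed hidden layer of at most $M^C$ ReLU units. Let $\mathcal D\subset\mathcal F$ be the networks on this layer with norm at most $M^C$, and put $L^*=\min_{\mathcal D}L$. We call $F$ *$\Delta$-trained* if $L(F)\le L^*+\Delta$. This includes every $\Delta$-minimizer over any model that contains $\mathcal D$.

**Inference.** We consider two predictors, both clipped to $[-1,1]$. The ordinary one is

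$$
f_F(x)=F(x-\mu_{\mathcal P},\Sigma_{\mathcal P}).
$$

The Monte Carlo predictor $f^{\rm mc}_F(x)$ is a median of the output at $x$, when $x$ is batched with $M-1$ random training inputs.

**Theorem 5 (Every trained network generalizes).** *Let $\Delta\ge0$ and $\mathcal R=M^{-s}+M^{k/2}/P+\Delta$.*

*(a) If $k=d$, then*
$$
\mathbb E\sup_{F\in\mathcal F,\ \Delta\text{-trained}}\|f_F-f^*\|_{L^2(\nu)}^2\le C\mathcal R .
$$

*(b) For every $k$,*
$$
\mathbb E\sup_{F\in\mathcal G,\ \Delta\text{-trained}}\|f^{\rm mc}_F-f^*\|_{L^2(\nu)}^2\le C\mathcal R .
$$

**Batch size.** Suppose $2s+k>2$. Taking $M\asymp P^{2/(2s+k)}$ and $\Delta\le M^{-s}$ gives the error $O(P^{-2s/(2s+k)})$. This is the classical minimax rate in dimension $k$ (Stone, 1982).

**Comparison with PN.** The theorem is false if training uses population statistics. Appendix B.4 finds a projection under which the inputs are $P^{-C}$-separated. Narrow bumps along it give a network of polynomial norm that has zero loss and vanishes outside a set of $\nu$-measure $o(1)$.

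**No early stopping.** Run gradient flow on the output weights $a$ of the fixed layer, starting from zero. Convexity gives $L(a_t)\le L^*+M^C/t$, and the energy identity gives $|a_t|^2\le tL(0)$. Since $\mathbb EL(0)\le C$, the norm stays below $\Lambda$ until time $e^{c_*M}$, except with probability $Ce^{-cM}$. The bounds of Theorem 5 therefore hold with $\Delta=1/M$, simultaneously for all $M^{C}\le t\le e^{c_*M}$.

## 5 Conclusions

The noise of one BN layer limits a network to order $M^{k/2}$ effective parameters, and this alone yields minimax-optimal generalization at any sufficiently large width. In two-layer networks on full-dimensional data, the guarantee survives freezing the statistics. A second BN layer can decode the batch, so the benefit of BN in fully normalized deep networks must also depend on the optimizer or on further constraints.

Our results concern fully connected layers as in (1), with no stabilizing constant in the denominator. The constants depend on the input law, including its dimension. Convolutional layers and smoother teachers remain to be studied.

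# Appendices

## A Notations

| Symbol | Meaning |
|---|---|
| $P,\ M,\ \delta$ | sample size, batch size, $M^{-1/2}$ |
| $d,\ k$ | ambient and intrinsic dimensions |
| $n,\ D$ | $d(d+1)/2$ and $d+n$ |
| $q_j,\ \bar q$ | $q(x_j)$ and its average over the training set |
| $v_x$ | $(x-\mu_{\mathcal P},\Sigma_{\mathcal P})$ |
| $V_x$ | $(x-\mu_{\mathcal B},\Sigma_{\mathcal B})$ for a random batch containing $x$ |
| $\hat f(\xi)$ | $\int f(z)e^{-i\xi\cdot z}dz$ |

Symmetric matrices carry the Frobenius norm. We use Hoeffding's inequality for sampling both with and without replacement (Hoeffding, 1963).

## B Proof of Results

### B.1 Distribution of the Batch Statistics

For $T\subset\{1,\dots,P\}$, let $\varphi_T$ and $\Gamma_T$ be the characteristic function and covariance of $q_j$, with $j$ uniform in $T$. Note that $|q_j|\le2$.

**Lemma 1.** *There are $\kappa,c_1\in(0,1)$ such that, with probability at least $1-Ce^{-cP}$, every $T$ with $|T|\ge(1-\kappa)P$ satisfies*

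$$
\Gamma_T\succeq c_1I,\qquad |\varphi_T(t)|\le e^{-c_1\min(1,|t|^2)}\quad\text{for }|t|\le e^{c_1P}.
$$

*Proof.* Let $\varphi$ be the characteristic function of $q(x)$. If $|\varphi(t)|=1$ for some $t\ne0$, the same holds at all integer multiples of $t$, contradicting (A2). Hence $\operatorname{Cov}q(x)\succ0$, and $\sup_{|t|\ge1/2}|\varphi(t)|\le1-4a$ for some $a>0$.

All these characteristic functions are 2-Lipschitz. The ball $|t|\le e^{c_1P}$ has an $a/4$-net of size $Ce^{c_1DP}$. For small $c_1$, Hoeffding's inequality on this net shows that the empirical characteristic function is within $2a$ of $\varphi$ on the ball, with the stated probability. The empirical covariance concentrates as well.

Deleting $\kappa P$ points changes both quantities by $O(\kappa)$. For small $\kappa$ we get $\Gamma_T\succeq cI$, and $|\varphi_T(t)|\le1-a$ for $1/2\le|t|\le e^{c_1P}$. For $|t|\le1/2$, the inequality $\cos u\le1-u^2/4$ on $[-2,2]$ gives

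$$
|\varphi_T(t)|^2=|T|^{-2}\sum_{i,j\in T}\cos\big(t\cdot(q_i-q_j)\big)\le1-\tfrac12t^{\mathsf T}\Gamma_Tt .
$$

Decreasing $c_1$ completes the proof. ∎

Call such a sample *good*, and fix one. Since $\Sigma_{\mathcal P}$ is a block of the empirical covariance of $q$, we have $c_1I\preceq\Sigma_{\mathcal P}\preceq I$. We take $c_*\le\kappa/3$.

For $x\in\operatorname{supp}\nu$, form a batch from $x$ and $M-1$ *companions*, drawn without replacement. For a training point $x_j$ they are drawn from the indices other than $j$. For a test point they are drawn from all indices. The next two lemmas cover both cases.

Let $Z\sim\mathcal N(0,I_D)$ be independent of the batch. Let $\tau=e^{-bM}$ for a small constant $b>0$, and put

$$
W=\delta\sum_{\text{companions }i}(q_i-\bar q)+\tau Z .
$$

The Gaussian term is only a device of the proof.

**Lemma 2.** *The density $p$ of $W$ satisfies $p(u)\le Ce^{-c|u|^2}$. For each $R$ there are $c_R>0$ and $M_R$ such that $p(u)\ge c_R$ whenever $|u|\le R$ and $M\ge M_R$.*

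*Proof.* Let $U$ be a sum of $m\in[M/3,M]$ of the $q_i$, drawn without replacement from a pool that omits at most $M$ indices. Generate it by drawing $m$ disjoint pairs in turn and keeping one index of each pair by a fair coin. Given the pairs $(i,j)$, the characteristic function of $U$ has modulus $\prod|\cos(t\cdot(q_i-q_j)/2)|$.

Before each pair is drawn, the remaining pool $T$ has at least $(1-\kappa)P$ elements. The conditional mean of the squared cosine is at most $(1+|\varphi_T(t)|^2)/2$. Cauchy–Schwarz and Lemma 1 therefore give

$$
|\mathbb Ee^{i\delta t\cdot U}|\le e^{-c\min(M,|t|^2)}\qquad\text{for }\delta|t|\le e^{c_1P}. \tag{4}
$$

Add to $\delta U$ an independent Gaussian with covariance at least $\tau^2I/2$. The modulus of the resulting characteristic function has integral over $|t|\ge\sqrt M$ at most

$$
C\tau^{-D}\Big(e^{-cM}+\exp\big(-\tau^2e^{2c_1P}/8\big)\Big). \tag{5}
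$$

For small $b$ this tends to zero with $M$. By Fourier inversion, the smoothed sum has density at most $C$.

Now split the companions and the Gaussian into two halves, so that $W=W_1+W_2$. Given either half, the other has density at most $C$. Each half has bounded mean and sub-Gaussian tails. For a ball $O$ at distance $r$ from the origin, it follows that

$$
\Pr(W\in O)\le\sum_{i=1}^2\Pr(W\in O,\ |W_i|\ge r/2)\le C|O|e^{-cr^2}.
$$

This proves the upper bound.

For the lower bound we use the finite-population central limit theorem (Hájek, 1960). It implies that a standardized sum of $m\to\infty$ draws without replacement is asymptotically normal if the populations are uniformly bounded, have size at least $2m$, and have variance bounded below.

Take any sequence of instances with $M\to\infty$. Along a subsequence, $\operatorname{Cov}W$ converges to some $\Gamma$ with $cI\preceq\Gamma\preceq CI$, while $\mathbb EW\to0$. Thus $W$ converges in law to $\mathcal N(0,\Gamma)$. By (4) and (5), the characteristic functions converge in $L^1$, so the densities converge uniformly. The limit is bounded below on $|u|\le R$, which proves the claim. ∎

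The average of $q$ over the batch is $\bar q+(q(x)-\bar q)/M+\delta(W-\tau Z)$. The map

$$
(m_1,m_2)\mapsto(x-m_1,\ m_2-m_1m_1^{\mathsf T}) \tag{6}
$$

sends this average to $V_x$, and sends $\bar q$ to $v_x$. Let $\tilde V_x$ be the image of $\bar q+(q(x)-\bar q)/M+\delta W$, and let $p_x$ be its density. Define

$$
\mathcal K=\{(z,\Sigma):|z|\le3,\ |\Sigma-\Sigma_{\mathcal P}|\le c_1/2\},
\qquad \tilde G_x=G(\tilde V_x)\mathbf 1\{\tilde V_x\in\mathcal K\}.
$$

For a training point we use the subscript $j$ in place of $x_j$.

**Lemma 3.**

*(i) On $\mathcal K$ we have $p_x(v)\le C\delta^{-D}e^{-c|v-v_x|^2/\delta^2}$. If $|v-v_x|\le R\delta$ and $M\ge M_R$, then $p_x(v)\ge c_R\delta^{-D}$.*

*(ii) $\Pr(|V_x-v_x|\ge u\delta)\le Ce^{-cu^2}$ for all $u\ge0$.*

*(iii) $\mathbb E|G(V_x)-\tilde G_x|^2\le Ce^{-cM}$ for all $G\in\mathcal G-\mathcal G$.*

*Proof.* The map (6) is a bijection with Jacobian of modulus one, and it is bi-Lipschitz on bounded sets. So (i) follows from Lemma 2, and (ii) from Hoeffding's inequality.

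For (iii), note that $\mathcal K$ is convex and that $\hat h_w$ is bounded and Lipschitz on it, uniformly in $w$. If $V_x$ and $\tilde V_x$ both lie in $\mathcal K$, the difference is at most $C\Lambda\tau|Z|$. The complementary event has probability at most $Ce^{-cM}$. On it the difference is at most $C\Lambda\sqrt M$, because a normalized batch member has $|\hat h_w|\le\sqrt M$. The second moment is thus at most $C\Lambda^2(\tau^2+Me^{-cM})$. These constants do not depend on $c_*$, which we now choose small enough. ∎

### B.2 Proof of Theorems 1 and 2(a)

Fix a good sample. By (A1), the support is covered by $C\delta^{-k}$ balls of radius $\delta$ centered in it. If $x_j$ lies in the ball with center $x$, then Lemma 3(i) gives $p_j(v)\le C\delta^{-D}e^{-c|v-v_x|^2/\delta^2}$ on $\mathcal K$. Summing over the balls,

$$
\int_{\mathcal K}\max_jp_j(v)\,dv\le C\delta^{-k}=CM^{k/2}. \tag{7}
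$$

Let $\bar p=P^{-1}\sum_jp_j$, and let $\pi_j=p_j/(P\bar p)$ be the posterior law of $J$ given $\tilde V_J$. Define

$$
\Xi^2=\int_{\mathcal K}\Big(\sum_j\pi_j\varepsilon_j\Big)^2\bar p\,dv .
$$

Jensen's inequality gives $\Xi\le\|\varepsilon\|$. Since $\sum_j\pi_j^2\le\max_j\pi_j$, the bound (7) gives $\mathbb E_\varepsilon\Xi^2\le CSM^{k/2}/P$. Conditioning on $\tilde V_J$ and applying Cauchy–Schwarz,

$$
|\mathbb E[\varepsilon_J\tilde G_J]|\le\Xi\,(\mathbb E\tilde G_J^2)^{1/2},
$$

where the expectations are over the batch and $Z$. Lemma 3(iii) replaces $\tilde G_J$ by $G(V)$ on both sides, at a total cost of $Ce^{-cM}\|\varepsilon\|$. This proves Theorem 1.

For Theorem 2(a), let $G\in\mathcal G$ be $F$ clipped to $[-1,1]$. Then $\|G\|_{\mathcal B}\le1$ and $\operatorname{acc}(F,y)\le\frac12+\frac12\mathbb E_{\mathcal B}[y_JG(V)]$. Apply Theorem 1 with $\varepsilon=y$. Samples that are not good contribute at most $Ce^{-cP}$. ∎

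### B.3 Approximation and Proof of Theorem 2(b)

Put $\sigma_\xi=(\xi^{\mathsf T}\Sigma_{\mathcal P}\xi)^{1/2}$. For a real Schwartz function $f$ and $v\in\mathcal K$, define

$$
\mathsf Uf(v)=(2\pi)^{-d}\int\hat f(\xi)\,e^{i\sigma_\xi\hat h_\xi(v)}\,d\xi .
$$

This function is real, and $\mathsf Uf(z,\Sigma_{\mathcal P})=f(z)$.

**Lemma 4.**

*(i) Suppose $\hat f$ is supported in $\lambda/2\le|\xi|\le2\lambda$. For $|z_0|\le2$, $v\in\mathcal K$ and $\eta=|v-(z_0,\Sigma_{\mathcal P})|$,*

$$
|\mathsf Uf(v)-f(z_0)|\le C\lambda\eta(1+\lambda\eta)^d\int\frac{\lambda^d|f(z_0-u)|}{(1+\lambda|u|)^{d+1}}\,du .
$$

*(ii) There is a set of at most $M^C$ ReLU units $g(\hat h_w+\beta)$, independent of the good sample, with the following property. If $\hat f$ is supported in $|\xi|\le2\sqrt M$ and $\|\hat f\|_1\le M^{d+1}$, then some combination of these units, of norm at most $M^C$, is within $1/M$ of $\mathsf Uf$ on $\mathcal K$.*

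*Proof.* (i) Write $\sigma_\xi\hat h_\xi(v)=\xi\cdot z_0+\theta(\xi)$. The function $\theta$ is homogeneous of degree one in $\xi$, is smooth in $(\xi,v)$ for $\xi\ne0$, and vanishes when $\eta=0$. Hence $\theta$ and each of its $\xi$-derivatives are $O(\eta)$ on $1/4\le|\xi|\le4$.

Take a smooth cutoff $\chi$ supported there and equal to one on $1/2\le|\xi|\le2$. Then $\mathsf Uf(v)-f(z_0)=(H*f)(z_0)$, where

$$
\hat H(\lambda\xi)=\chi(\xi)\big(e^{i\lambda\theta(\xi)}-1\big).
$$

The derivatives of the right side of order at most $d+1$ are $O(\lambda\eta(1+\lambda\eta)^d)$. Integrating by parts gives the required bound on $H$.

(ii) The phase $\sigma_\xi\hat h_\xi(v)$ is $C$-Lipschitz in $\xi$, uniformly on $\mathcal K$. Round $\xi$ to a fixed grid of nonzero vectors with mesh $M^{-C}$, and take real parts. Up to an error $1/(2M)$, this gives a sum of polynomially many cosines of the $\hat h_\xi$, with polynomially bounded amplitudes and frequencies. Since $|\hat h_\xi|\le C$ on $\mathcal K$, piecewise linear interpolation on a fixed grid of mesh $M^{-C}$ replaces these cosines by ReLU units, with a further error $1/(2M)$. ∎

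*Proof of Theorem 2(b).* Fix a real Schwartz function $\psi$ with $\psi(0)=3$ and spectrum in $1/2\le|\xi|\le2$. For $1\le\lambda\le\sqrt M$, set

$$
f(z)=\sum_jy_j\,\psi\big(\lambda(z+\mu_{\mathcal P}-x_j)\big).
$$

Suppose the sample is good and $\lambda|V_i-v_i|\le c_2$, for a small constant $c_2$. Applying Lemma 4(i) to each summand gives

$$
y_i\,\mathsf Uf(V_i)\ge\frac52-C\sum_{j\ne i}(1+\lambda|x_i-x_j|)^{-d-1}.
$$

By (A1) and a dyadic decomposition, the subtracted term has expectation at most $CP\lambda^{-k}$.

Choose $\lambda=c\sqrt M$ so that, by Lemma 3(ii), the condition on $V_i$ fails with probability at most $0.003$. If $P/M^{k/2}$ is small enough, the subtracted term exceeds one with probability at most $0.003$. For large $M_0$, the sample fails to be good with probability at most $0.003$. None of these events involves the labels. Finally, $\|\hat f\|_1\le CP\le M^{d+1}$, so Lemma 4(ii) supplies a network with margin at least $3/2-1/M\ge1$ outside these events. ∎

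### B.4 Proof of Theorem 3

**A generic projection.** Fix $0<a<\min(1,k)$. By (A1), $\mathbb E|x-x'|^{-a}<\infty$ for independent inputs. Averaging over the sphere yields a unit vector $w$ with $\mathbb E|w\cdot(x-x')|^{-a}<\infty$. Consequently $t=w\cdot x$ satisfies $\Pr(t\in I)\le C|I|^{a/2}$ for every interval $I$.

Put $t_j=w\cdot x_j$. For two different ordered triples $(i,j,l)$ and $(i',j',l')$, each with distinct entries, consider

$$
Q=(t_l-t_i)(t_{j'}-t_{i'})-(t_{l'}-t_{i'})(t_j-t_i).
$$

This is a nonzero quadratic form with integer coefficients, because the zeros and poles of $(t_l-t_i)/(t_j-t_i)$ determine the triple.

If $Q$ contains the square of a variable, then $|Q|\le u$ confines that variable to two intervals of length $2\sqrt u$. Otherwise, some variable has a nonzero integer linear form as its coefficient, and we distinguish whether that form exceeds $\sqrt u$ in modulus. In both cases $\Pr(|Q|\le u)\le Cu^{a/4}$.

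A union bound now gives $\varrho=P^{-C}$ such that, with probability at least $1-C/P$, the sample is good and

$$
|t_i-t_j|\ge\varrho\ \text{ for all }i\ne j,\qquad |Q|\ge\varrho\ \text{ for all such }Q. \tag{8}
$$

**Regular batches.** Let $\mu,\sigma$ be the batch mean and standard deviation of $t$. By Lemma 3(ii), $\sigma\ge\sigma_0:=\sqrt{c_1/2}$ except with probability $Ce^{-cM}$. Fix such a batch.

Its normalized values $u_i=(t_i-\mu)/\sigma$ have mean zero and mean square one, and $|u_i|\le U:=2/\sigma_0$. Their positive and negative parts thus have means at least $1/(2U)$. It follows that a fraction at least $1/(4U^2)$ of the batch has $u_i\ge1/(4U)$, and a fraction at least $1/(4U^2)$ has $u_i\le0$.

**The network.** Put $\eta=\sigma_0\varrho^2/20$ and $T=\{t_1,\dots,t_P\}$. Choose $O(\eta^{-2})$ *candidates* $\ell(u)=\sigma'u+\mu'$, with $(\mu',\sigma')\in[-1,1]\times[\sigma_0,1]$, so that every map of this form is within $\eta$ of a candidate on $[-U,U]$. Let $b_j$ be the trapezoid equal to one within $\eta$ of $t_j$ and to zero beyond $2\eta$. Define

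$$
H_{\ell j}(u)=b_j(\ell(u))-\frac{1+2U+\sqrt M}{\eta}\min\Big\{u_+,\ \big(\operatorname{dist}(\ell(u),T)-\eta\big)_+\Big\}.
$$

On $[-U,U]$, this is a combination of $O(P)$ first-layer ReLU units with polynomially bounded coefficients. The second layer consists of the units

$$
N_{\ell j}=g\big(\mathrm{BN}(H_{\ell j})-2U-1\big),
$$

where $\mathrm{BN}$ denotes standardization over the batch.

**The correct unit fires.** Suppose $j$ is in the batch and $\ell$ is within $\eta$ of $u\mapsto\sigma u+\mu$. On the batch, $H_{\ell j}$ is then the indicator of $j$. Its normalized value at $j$ is $\sqrt{M-1}$, so $N_{\ell j}\ge1$ there.

**No unit fires incorrectly.** Suppose $N_{\ell j}>0$ at a batch member $i$. Let $m$ and $r>0$ be the batch mean and standard deviation of $H=H_{\ell j}$. Since $H\ge0$ wherever $u\le0$, we have $m\ge-2Ur$. Hence

$$
1\ge H(u_i)>m+(2U+1)r\ge r>0 .
$$

In particular, $|\ell(u_i)-t_j|<2\eta$. Moreover, every batch value of $H$ is at least $m-\sqrt M r\ge-2U-\sqrt M$. So the minimum in the definition of $H$ is at most $\eta$ throughout the batch.

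At least three batch members have $u\ge1/(4U)>\eta$. The candidate $\ell$ maps each of them to within $2\eta$ of a point of $T$. These three points of $T$ are distinct, since $\sigma'/\sigma\ge\sigma_0$ and $\sigma_0\varrho>4\eta$. The two triples then satisfy $|Q|\le16\eta<\varrho$, so they coincide by (8).

The affine function $t\mapsto\ell((t-\mu)/\sigma)-t$ therefore has modulus at most $2\eta$ at two points that are $\varrho$-separated. Its modulus on $[-1,1]$ is thus at most $10\eta/\varrho$. We obtain $|t_i-t_j|\le12\eta/\varrho<\varrho$, so $i=j$.

We have shown that $N_j=\sum_\ell N_{\ell j}$ is at least one at example $j$, and zero at every other batch member. The output $\sum_jy_jN_j$ has margin at least one on the whole batch. The units $g(\mathrm{BN}(N_j))$ have the same two properties as the $N_j$, so further hidden layers can be added. ∎

### B.5 Proof of Theorem 4

By uniform approximation, we may assume the $g_i$ are smooth. The substitution $z=\Sigma_0^{1/2}z'$, $\Sigma=\Sigma_0^{1/2}\Sigma'\Sigma_0^{1/2}$ preserves the form of $G$ and changes distances by bounded factors. So we may take $\Sigma_0=I$ and $|z_0|\le C$. Put

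$$
u(\zeta,A)=G(z_0+\delta\zeta,\ I+\delta A),\qquad \mathcal E=(z_0+\delta\zeta)\cdot\nabla_\zeta .
$$

After multiplying $\delta$ by a constant, it suffices to prove

$$
\|u(\cdot,0)\|_{L^2(B_1)}\le C\mathcal N,\qquad \mathcal N:=\|u\|_{L^2(B_R\times\{|A|\le2\})}, \tag{9}
$$

for $\delta\le1/4$. The radius $R$ is chosen in Step 3. Brackets denote integration in $\zeta$, and a star denotes the formal adjoint.

**Step 1: a weak bound on every slice.** Let $(H_\alpha)$ be an orthonormal basis of the symmetric matrices. With $\Sigma=I+\delta A$, define

$$
\mathcal Lu=\sum_\alpha D_A^2u\big[\Sigma^{1/2}H_\alpha\Sigma^{1/2},\ \Sigma^{1/2}H_\alpha\Sigma^{1/2}\big].
$$

On $|A|\le2$ this operator is elliptic with smooth coefficients, uniformly in $\delta$.

A single unit depends on $\Sigma$ only through $\rho=w^{\mathsf T}\Sigma w$. Since $\sum_\alpha(w^{\mathsf T}\Sigma^{1/2}H_\alpha\Sigma^{1/2}w)^2=\rho^2$, the operator $\mathcal L$ acts on the unit as $\delta^2\rho^2\partial_\rho^2$. On the same unit, $\delta\rho\,\partial_\rho=-\mathcal E/2$. By linearity,

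$$
\mathcal Lu=\mathcal Qu,\qquad \mathcal Q=\tfrac14\mathcal E(\mathcal E+2\delta). \tag{10}
$$

The operators $\mathcal L$ and $\mathcal Q$ act on different variables, so they commute. For $\psi\in C_c^\infty(B_R)$, let $h(A)=\langle u(\cdot,A),\psi\rangle$. Then $\mathcal L^jh=\langle u,(\mathcal Q^*)^j\psi\rangle$, whose $L^2$ norm on $|A|\le2$ is at most $C\mathcal N\|\psi\|_{H^{2j}}$.

The interior elliptic estimate (Evans, 2010, §6.3.1) states that, for $B'\Subset B$,

$$
\|h\|_{H^{m+2}(B')}\le C\big(\|\mathcal Lh\|_{H^m(B)}+\|h\|_{L^2(B)}\big).
$$

Iterating it $n$ times and using Sobolev embedding in dimension $n$ gives

$$
\sup_{|A|\le1}|\langle u(\cdot,A),\psi\rangle|\le C\mathcal N\|\psi\|_{H^{2n}} . \tag{11}
$$

The remaining steps remove this loss of derivatives.

**Step 2: an evolution equation.** Fix $|A|\le1$. For $0\le t\le1$, put

$$
\Sigma_t=I+\delta tA,\qquad u_t=u(\cdot,tA),\qquad \Delta_t=\operatorname{tr}(\Sigma_t\nabla_\zeta^2),\qquad \Delta_A=\operatorname{tr}(A\nabla_\zeta^2).
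$$

For a single unit,

$$
\partial_tu_t=-\frac12\,\frac{w^{\mathsf T}Aw}{w^{\mathsf T}\Sigma_tw}\,\mathcal Eu_t ,
$$

and $\mathcal Eu_t$ depends on $\zeta$ only through $w\cdot\zeta$. Applying $\Delta_t$ therefore eliminates $w$:

$$
\Delta_t\partial_tu_t=-\tfrac12\Delta_A\mathcal Eu_t .
$$

By linearity this holds for every $G$. Thus every smooth family $\phi_t$ supported in $B_R$ satisfies

$$
\frac d{dt}\langle u_t,\Delta_t\phi_t\rangle=\langle u_t,(\mathcal P\phi)_t\rangle,
\qquad (\mathcal P\phi)_t=\partial_t(\Delta_t\phi_t)-\tfrac12\mathcal E^*\Delta_A\phi_t . \tag{12}
$$

**Step 3: solving the adjoint equation.** Let $\psi\in C_c^\infty(B_1)$ with $\|\psi\|_2=1$. Take a smooth even function $\omega$ that vanishes on $|\xi|\le1$ and equals one on $|\xi|\ge2$. Define

$$
r_t(\xi)=\frac{(\xi^{\mathsf T}\Sigma_t\xi)^{1/2}}{|\xi|},\qquad
m_t(\xi)=\frac{\xi^{\mathsf T}A\xi}{\xi^{\mathsf T}\Sigma_t\xi},
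$$

and define Schwartz functions $\psi_t,\phi_t$ by

$$
\hat\psi_t(\xi)=(\omega\hat\psi)(r_t\xi)\,e^{-i(r_t-1)\xi\cdot z_0/\delta},
\qquad \hat\phi_t(\xi)=-\frac{\hat\psi_t(\xi)}{\xi^{\mathsf T}\Sigma_t\xi}.
$$

Then $\Delta_t\phi_t=\psi_t$, and $\Delta_A\phi_t$ has Fourier transform $m_t\hat\psi_t$. The functions $r_t$ and $m_t$ are homogeneous of degree zero, and $\partial_tr_t=\delta m_tr_t/2$. Differentiating gives

$$
\partial_t\hat\psi_t=\tfrac12\big(\delta\,\xi\cdot\nabla_\xi-i\,\xi\cdot z_0\big)(m_t\hat\psi_t).
$$

The operator $\delta\,\xi\cdot\nabla_\xi-i\,\xi\cdot z_0$ is $\mathcal E^*$ in Fourier variables. Hence $\mathcal P\phi=0$. Since $r_t$ is bounded above and below, polar coordinates and Plancherel's theorem give $\|\phi_t\|_{H^2}\le C$.

We next show that $\phi_t$ is uniformly smooth away from a fixed ball. Inserting the definition of $\hat\psi$,

$$
\phi_t(\zeta)=-(2\pi)^{-d}\iint e^{i(\xi\cdot\zeta-\Theta)}\frac{\omega(r_t\xi)}{\xi^{\mathsf T}\Sigma_t\xi}\,\psi(\zeta')\,d\zeta'\,d\xi,
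\qquad \Theta=r_t\,\xi\cdot\zeta'+\frac{r_t-1}{\delta}\,\xi\cdot z_0 .
$$

Both $\Theta$ and $\partial_t\Theta$ are homogeneous of degree one in $\xi$. Their $\xi$-derivatives on the unit sphere are bounded uniformly in $t$, $A$, $\delta$ and $|\zeta'|\le1$. In particular, $|\nabla_\xi\Theta|\le R_0$ for a constant $R_0\ge1$.

Set $R=R_0+2$. On the annulus $R_0+1\le|\zeta|\le R$, the gradient of the phase in $\xi$ has modulus at least one. The amplitude vanishes near $\xi=0$, so we may decompose it into shells $|\xi|\asymp2^j$ with $j\ge0$. Each derivative in $\zeta$, and the derivative in $t$, costs a factor $O(2^j)$. Each integration by parts in $\xi$ gains a factor $O(2^{-j})$. Since $\|\psi\|_1\le C$, we conclude that on this annulus

$$
|\partial_\zeta^\alpha\phi_t|+|\partial_\zeta^\alpha\partial_t\phi_t|\le C_\alpha\qquad\text{for every multi-index }\alpha. \tag{13}
$$

**Step 4: localization.** Choose $\chi\in C_c^\infty(B_R)$ equal to one on $B_{R_0+1}$. Since $\chi\psi=\psi$,

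$$
\psi=\Delta_0(\chi\phi_0)+\psi^\flat,\qquad \psi^\flat=\chi(\psi-\psi_0)-[\Delta_0,\chi]\phi_0 .
$$

The function $\psi-\psi_0$ has bounded $L^2$ norm and spectrum in $|\xi|\le2$. The commutator $[\Delta_0,\chi]\phi_0$ is supported in the annulus, and so is $\mathcal P(\chi\phi)=[\mathcal P,\chi]\phi$. By (13), both $\psi^\flat$ and $\mathcal P(\chi\phi)_t$ have $H^{2n}$ norm at most $C$.

Integrating (12) for the family $\chi\phi_t$ yields

$$
\langle u_0,\psi\rangle=\langle u_1,\Delta_1(\chi\phi_1)\rangle-\int_0^1\langle u_t,\mathcal P(\chi\phi)_t\rangle\,dt+\langle u_0,\psi^\flat\rangle .
$$

The first term has modulus at most $C\|u(\cdot,A)\|_{L^2(B_R)}$. The other two have modulus at most $C\mathcal N$, by (11). Taking the supremum over $\psi$, squaring, and averaging over $|A|\le1$ proves (9). ∎

### B.6 Proof of Theorem 5

Both predictors have squared error at most 4. Samples that are not good therefore contribute at most $Ce^{-cP}\le CM^{-s}$. Fix a good sample.

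**Step 1: a comparison network.** Extend $f^*$ to a compactly supported $s$-Hölder function on $\mathbb R^d$, with bounded constants. Let $f(z)=f^*(z+\mu_{\mathcal P})$.

Take its Littlewood–Paley decomposition $f=\sum_{l\ge0}f_l$. The piece $f_0$ has spectrum in $|\xi|\le2$, and $\|\hat f_0\|_1\le C$. For $l\ge1$, the piece $f_l$ has spectrum in $2^{l-1}\le|\xi|\le2^{l+1}$, and $\|f_l\|_\infty\le C2^{-ls}$.

Apply Lemma 4(ii) to the sum of the pieces with $2^l\le\sqrt M$, obtaining $F^\circ\in\mathcal D$. Let $v\in\mathcal K$ and $\eta=|v-v_x|$. In the error $|F^\circ(v)-f^*(x)|$, the omitted pieces and the discretization contribute $C\delta^s$, and $f_0$ contributes $C\eta$. By Lemma 4(i), the remaining pieces contribute at most

$$
C\eta(1+\eta/\delta)^d\sum_{2^l\le1/\delta}2^{l(1-s)}.
$$

Hence

$$
|F^\circ(v)-f^*(x)|\le C\delta^s(1+\eta/\delta)^{d+1}.
$$

On every batch $|F^\circ|\le M^C$, and $\Pr(V_x\notin\mathcal K)\le Ce^{-cM}$. Lemma 3(ii) now gives, for training and test points alike,

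$$
|F^\circ(v_x)-f^*(x)|^2+\mathbb E|F^\circ(V_x)-f^*(x)|^2\le CM^{-s}. \tag{14}
$$

**Step 2: the error on training batches.** Let $F$ be $\Delta$-trained and put $G=F-F^\circ$. Expanding $L(F)\le L(F^\circ)+\Delta$ and using (14),

$$
\|G\|_{\mathcal B}^2\le\Delta+CM^{-s/2}\|G\|_{\mathcal B}+2\mathbb E_{\mathcal B}[\varepsilon_JG(V)] .
$$

Write $e_j=\mathbb E\tilde G_j^2=\int_{\mathcal K}G^2p_j$. Theorem 1 and Lemma 3(iii) imply

$$
\frac1P\sum_je_j\le C\big(\Delta+M^{-s}+\Xi^2+e^{-cM}\|\varepsilon\|\big). \tag{15}
$$

The right side does not depend on $F$, and its expectation over the label noise is at most $C\mathcal R$.

**Step 3: the error near a training point.** Let $O$ be a ball of radius $\delta$ centered in the support, and suppose $x_j\in O$. Let $\bar f$ denote the predictor in (a) or (b). We claim that

$$
\int_O(\bar f-f^*)^2\,d\nu\le C\delta^k(e_j+M^{-s}). \tag{16}
$$

Clipping only reduces the error, so we may ignore it here.

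In case (a), (A1) with $k=d$ implies that $\nu$ has a bounded density. Also $O\subset B(x_j,2\delta)$. Theorem 4, followed by the lower bound in Lemma 3(i), gives

$$
\int_OG(v_x)^2\,d\nu(x)\le C\delta^{-n}\int_{|v-v_j|\le R\delta}G(v)^2\,dv\le C\delta^{D-n}e_j=C\delta^de_j .
$$

Together with (14), this proves (16).

In case (b), use Lemma 2 to choose a constant $R$ such that the event $E_x=\{|\tilde V_x-v_x|\le R\delta\}$ has probability at least $3/4$ for every $x$. By the definition of a median,

$$
|F(V_x)-f^*(x)|\ge|\bar f(x)-f^*(x)|
$$

with probability at least $1/2$. Therefore, by (14) and Lemma 3(iii),

$$
|\bar f(x)-f^*(x)|^2\le4\,\mathbb E\big[(F(V_x)-f^*(x))^2\mathbf 1_{E_x}\big]
\le C\,\mathbb E[\tilde G_x^2\mathbf 1_{E_x}]+CM^{-s}.
$$

For $x\in O\cap\operatorname{supp}\nu$ we have $|v_x-v_j|\le2\delta$. The two bounds of Lemma 3(i) then give $p_x\le Cp_j$ on $|v-v_x|\le R\delta$. The last expectation is thus at most $Ce_j$. Since $\nu(O)\le C\delta^k$, (16) follows.

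**Step 4: summation.** Cover the support by the balls of radius $\delta$ around a maximal $\delta$-separated subset. There are at most $C\delta^{-k}$ of them, they have bounded overlap, and each has mass at least $c\delta^k$.

Call a ball $O$ *sparse* if it contains fewer than $P\nu(O)/2$ training inputs. By Chernoff's bound, this has probability at most $e^{-P\nu(O)/8}\le8/(P\nu(O))$. The expected total mass of the sparse balls, and hence their expected contribution to the error, is at most $CM^{k/2}/P$.

Every other ball contains at least $cP\delta^k$ training inputs. Average (16) over these inputs and sum over the balls. Their total contribution is at most

$$
\frac CP\sum_j(e_j+M^{-s}).
$$

By (15), the expectation of its supremum over the $\Delta$-trained networks is at most $C\mathcal R$. ∎
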